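\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,natbib}
\usepackage[margin=0.8in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{On an elementary approach to martingales for censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the transform and covariation theorems of Baer and Strawderman for the repaired censoring martingale. Failure and censoring are placed on one ordered set, where they share a single hazard measure. Half-predictable integrands are shown to be deterministic on the risk set, and the theorems are then deduced from two interchanges of the order of integration. No restriction is placed on the distribution of the data, and the argument extends to unbounded integrands.
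\end{abstract}

\section{Introduction}

Counting process martingales have been a basic tool of survival analysis since \citet{aalen}; see \citet{fh} for a textbook account. When the data are continuous, the theory treats failure and censoring alike. When ties are possible the symmetry is lost, because a subject who fails and is censored at the same moment is recorded as a failure.

\citet{bs} showed that the usual censoring martingale should then be replaced by a process $M_C^{\dagger}$ whose centering term need not be predictable. Their main result, spread over their Theorems 2--4, is that bounded \emph{half-predictable} processes may be integrated against $M_C^{\dagger}$: the transforms are martingales, have an explicit covariation, and are orthogonal to transforms of the failure martingale. They trace earlier remarks on the tie problem to \citet{gill}, among others. The process $M_C^{\dagger}$ has since been used by \citet{baer} in the efficiency theory of the Cox model with ties.

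The aim of this paper is to prove that result in full by elementary means. We find one family of martingales $M_f$, indexed by integrable deterministic functions $f$, and show that \emph{every} process in the three theorems belongs to it, including the centered products. The martingale property therefore has to be checked only once. No result from stochastic calculus is used.

The ingredients have a long history. Ranking a failure just before a simultaneous censoring is the convention of \citet{km}. The operator $f\mapsto f-Af$ below was studied on the real line by \citet{rw} and \citet{ej}; see \citet{akritas} for censored data with atoms and \citet{kw} for the link with Hardy's inequality. Single jump filtrations go back to \citet{dellacherie} and \citet{cm}. The observations that, in such a filtration, constant expectation suffices for the martingale property of a stopped process and that predictable processes are deterministic up to the jump can be found in \citet[Theorem 1 and Proposition 2]{gushchin}. Our contribution is to extend the latter observation to half-predictability and to combine these tools on an ordered set that carries both event types. What we need from these works is proved again here.

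Section~\ref{sec:defs} fixes notation. Section~\ref{sec:basic} constructs the martingales $M_f$ and gives their product rule. Section~\ref{sec:trans} states the main theorem and compares its proof with the earlier ones, and Section~\ref{sec:disc} comments on scope. Proofs are collected in the appendix.

\section{Definitions and Notation}
\label{sec:defs}

\subsection{Observable processes}

We keep the notation of \citet{bs}. An observation consists of a time $X\in(0,\infty)$ and a failure indicator $\Delta\in\{0,1\}$, defined on a sample space $\Omega$ and having an arbitrary joint distribution. For $u>0$, put
\begin{align*}
N_T(u) &:= I(X\le u,\ \Delta=1), & Y^{\sharp}(u) &:= I(X\ge u),\\
N_C(u) &:= I(X\le u,\ \Delta=0), & Y^{\dagger}(u) &:= I(X>u)+I(X=u,\ \Delta=0).
\end{align*}
With $0/0=0$, the two hazard measures and the two centered processes are
\begin{align*}
\dd\Lambda_T^{\sharp}(u) &:= \frac{\dd\E\{N_T(u)\}}{\E\{Y^{\sharp}(u)\}}, &
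M_T^{\sharp}(t) &:= N_T(t)-\int_{(0,t]}Y^{\sharp}(u)\,\dd\Lambda_T^{\sharp}(u),\\
\dd\Lambda_C^{\dagger}(u) &:= \frac{\dd\E\{N_C(u)\}}{\E\{Y^{\dagger}(u)\}}, &
M_C^{\dagger}(t) &:= N_C(t)-\int_{(0,t]}Y^{\dagger}(u)\,\dd\Lambda_C^{\dagger}(u).
\end{align*}
Write $\delta$ for the jump operator and $(H\cdot M)(t):=\int_{(0,t]}H(u)\,\dd M(u)$ for the pathwise integral. The censoring survival function is the product integral
\[
G^{\dagger}(t):=\exp\{-\Lambda_C^{\dagger,c}(t)\}\prod_{0<u\le t}\{1-\delta\Lambda_C^{\dagger}(u)\},
\]
where $\Lambda_C^{\dagger,c}$ is the continuous part of $\Lambda_C^{\dagger}$.

\subsection{Filtrations and integrands}

The two relevant filtrations are
\[
\F_t:=\sigma\{N_T(u),N_C(u):0<u\le t\},\qquad
\cG_t:=\sigma\{N_T(u):0<u\le t;\ N_C(u):0<u<t\}.
\]
A real process on $[0,\infty)\times\Omega$ is \emph{predictable} if it is measurable for the sigma algebra generated by
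\[
\{0\}\times B\quad(B\in\F_0)\qquad\text{and}\qquad (a,b]\times B\quad(0\le a<b<\infty,\ B\in\F_a).
\]
It is \emph{half-predictable} if it is measurable for the sigma algebra generated by
\[
\{0\}\times B\quad(B\in\cG_0)\qquad\text{and}\qquad [a,b)\times B\quad(0<a<b\le\infty,\ B\in\cG_a).
\]

\section{Basic Theoretical Developments}
\label{sec:basic}

Here we merge the two hazards into one, attach a martingale to each integrable function, and multiply two such martingales.

\subsection{A single hazard measure}

Order $(0,\infty)\times\{0,1\}$ lexicographically, so that $(u,i)\le(v,j)$ when $u<v$, or when $u=v$ and $i\le j$. Record the observation as $Z:=(X,1-\Delta)$. The two at-risk processes now take the same form:
\begin{equation}
\label{eq:risk}
Y^{\sharp}(u)=I\{(u,0)\le Z\},\qquad Y^{\dagger}(u)=I\{(u,1)\le Z\}.
\end{equation}

Let $\mu$ be the law of $Z$, let $S(z):=\P(Z\ge z)$, and let $\cZ:=\{z:S(z)>0\}$. Any two points are comparable, so the complement $U$ of $\cZ$ satisfies $\mu(U)^2\le2\int_U S\,\dd\mu=0$. We remove the null event $\{Z\in U\}$ from $\Omega$ once and for all. On $\cZ$, define
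\[
\dd\Lambda:=\frac{\dd\mu}{S},\qquad \lambda(z):=\Lambda(\{z\})\in[0,1],\qquad
Af(z):=\int_{\{w\le z\}}f(w)\,\dd\Lambda(w).
\]
All functions on $\cZ$ are taken to be Borel. The measure $\Lambda$ is sigma-finite because $\Lambda\{S>1/n\}\le n$. Since $S$ is nonincreasing, $A|f|(z)\le S(z)^{-1}\int|f|\,\dd\mu$, so $Af$ is finite everywhere on $\cZ$ when $f\in L^1(\mu)$.

By \eqref{eq:risk}, the restriction of $\Lambda$ to the points $(u,0)$ is $\Lambda_T^{\sharp}$, and its restriction to the points $(u,1)$ is $\Lambda_C^{\dagger}$.

\subsection{A family of martingales}

For $f\in L^1(\mu)$ and $t\ge0$, define
\[
f_t(u,j):=f(u,j)\,I(u\le t),\qquad M_f(t):=f_t(Z)-Af_t(Z).
\]

\begin{prop}
\label{prop:mart}
If $f\in L^1(\mu)$, then $Af\in L^1(\mu)$ and $M_f$ is a right-continuous $\F_t$-martingale.
\end{prop}

It matters that $f$ is allowed to be unbounded. The next result starts from bounded $f$ and $g$, but the function $k$ that it produces is in general unbounded.

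\begin{prop}
\label{prop:prod}
If $f$ and $g$ are bounded, then $k:=fg-f\,Ag-g\,Af$ belongs to $L^1(\mu)$ and, for all $t\ge0$,
\begin{equation}
\label{eq:prod}
M_f(t)\,M_g(t)-A\{(1-\lambda)f_t\,g_t\}(Z)=M_k(t).
\end{equation}
\end{prop}

Identity \eqref{eq:prod} is a form of integration by parts and holds path by path. Its centering term vanishes when $fg=0$, which will account for the orthogonality of failure and censoring.

\section{Martingale Transforms}
\label{sec:trans}

\subsection{Integrands on the risk set}

A subject who is still at risk has only one possible history, namely that nothing has happened. An integrand therefore has no randomness on the risk set.

\begin{lem}
\label{lem:det}
If $H$ is half-predictable, there is a deterministic Borel function $h$ on $(0,\infty)$ such that $H(u)=h(u)$ whenever $Y^{\dagger}(u)=1$. If $H$ is predictable, the same holds with $Y^{\sharp}$ in place of $Y^{\dagger}$. In either case $h$ may be chosen bounded if $H$ is bounded.
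\end{lem}

\subsection{Transforms, variation, and covariation}

Lemma~\ref{lem:det} turns each transform into some $M_f$, and the main theorem follows from the two propositions.

\begin{thm}[Theorems 2--4 in \citet{bs}]
\label{thm:main}
Let $H_1,H_2$ be bounded and half-predictable, and let $H_3$ be bounded and predictable. Each of the following is an $\F_t$-martingale:
\begin{enumerate}
\item[(a)] $H_1\cdot M_C^{\dagger}$, and in particular $M_C^{\dagger}$;
\item[(b)] $\displaystyle (H_1\cdot M_C^{\dagger})(H_2\cdot M_C^{\dagger})-\int_{(0,\cdot]}H_1(u)H_2(u)\frac{G^{\dagger}(u)}{G^{\dagger}(u-)}Y^{\dagger}(u)\,\dd\Lambda_C^{\dagger}(u)$;
\item[(c)] $(H_1\cdot M_C^{\dagger})(H_3\cdot M_T^{\sharp})$.
\end{enumerate}
\end{thm}

Boundedness serves only to ensure integrability, and it can be relaxed.

\begin{cor}
\label{cor:unbdd}
In Theorem~\ref{thm:main}, boundedness may be replaced by $\E\int|H_1|\,\dd N_C<\infty$ for part (a), and by $\E\int(H_1^2+H_2^2)\,\dd N_C+\E\int H_3^2\,\dd N_T<\infty$ for parts (b) and (c). The integrals are over $(0,\infty)$.
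\end{cor}

\subsection{Comparison}

\citet{bs} prove (a) for $H_1=1$, then for rectangles, and then in general by the monotone class theorem. For (b) they first obtain a local martingale. They upgrade it to a martingale by bounding the third moment of $\Lambda_C^{\dagger}(X)$, using latent variables and a comparison with the exponential distribution, and they finish with two further monotone class arguments from \citet{fh}. For half-predictable integrands, the proof of (c) is written out only when $X$ is discrete. Their Section 5 offers a second route through the classical theory of predictable variation, but it is confined to predictable integrands and gives only local martingales in (b) and (c).

Their proof of (b) also begins with an integration by parts, taken from the proof of Theorem 2.6.1 in \citet{fh}. The saving here is that Proposition~\ref{prop:mart} both shows the resulting integrand to be integrable and applies to it directly. This removes the localization, the higher moment, and the latent variables. Lemma~\ref{lem:det} removes the approximation of integrands, and the ordering makes (b) and (c) two cases of one identity.

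\section{Discussion}
\label{sec:disc}

In the lexicographic order, $Y^{\dagger}$ is an ordinary at-risk indicator, and $M_T^{\sharp}$ and $M_C^{\dagger}$ are the parts of one centered point mass that lie on two disjoint sets. Propositions~\ref{prop:mart} and~\ref{prop:prod} make no use of there being just two event types. They hold with the same proofs for finitely many competing risks when ties are resolved by a fixed priority.

Like the theorems it reproves, our argument concerns the natural filtration of $(N_T,N_C)$. We do not treat the enlargement by a covariate process $L$ that is mentioned in Section 6.3 of \citet{bs}. Such an extension requires an assumption relating $L$ to censoring: if $L(0)=(X,\Delta)$, then the whole path of $M_C^{\dagger}$ is known at time zero, so it cannot be a martingale unless it vanishes.

\appendix

\section{Additional Material for Section~\ref{sec:basic}}

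\begin{proof}[Proof of Proposition~\ref{prop:mart}]
For $f\ge0$, Tonelli's theorem gives
\begin{equation}
\label{eq:mean}
\int Af\,\dd\mu=\int f(w)\,S(w)\,\dd\Lambda(w)=\int f\,\dd\mu.
\end{equation}
Taking positive and negative parts, every $f\in L^1(\mu)$ has $Af\in L^1(\mu)$ and satisfies \eqref{eq:mean}. Applied to $f_t$, this shows that $M_f(t)$ is integrable with mean zero.

The paths of $M_f$ are right-continuous by dominated convergence. The variable $M_f(t)$ is a Borel function of $Z$ that is constant on $\{X>t\}$. It is therefore $\F_t$-measurable, since on $\{X\le t\}$ the value of $Z$ has been observed by time $t$.

Let $0\le s<t$ and $B\in\F_s$. The increment $D:=M_f(t)-M_f(s)$ has mean zero and vanishes on $\{X\le s\}$. The variables generating $\F_s$ all vanish on $\{X>s\}$, so $B$ either contains that event or is disjoint from it. Thus $I_BD$ equals $D$ or $0$, and in both cases $\E(I_BD)=0$.
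\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prod}]
Since $Af$ and $Ag$ are in $L^1(\mu)$ and $f,g$ are bounded, $k\in L^1(\mu)$.

The product $Af(z)\,Ag(z)$ is the integral of $f(v)g(w)$ over the square $\{v\le z,\ w\le z\}$ with respect to $\Lambda\otimes\Lambda$. The triangles $\{w\le v\}$ and $\{v\le w\}$ cover the square and overlap on the diagonal, so Fubini's theorem gives
\begin{equation}
\label{eq:parts}
Af\,Ag=A(f\,Ag+g\,Af-\lambda fg)=A\{(1-\lambda)fg\}-Ak.
\end{equation}
Consequently,
\[
(f-Af)(g-Ag)=k+Af\,Ag=k-Ak+A\{(1-\lambda)fg\}.
\]
Replacing $f,g$ by $f_t,g_t$ replaces $k$ by $k_t$, because $Af_t=Af$ and $Ag_t=Ag$ at all points $(u,j)$ with $u\le t$. Evaluating at $Z$ gives \eqref{eq:prod}.
\end{proof}

\section{Additional Material for Section~\ref{sec:trans}}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $R:=\{(u,\omega):u>0,\ Y^{\dagger}(u,\omega)=1\}$, and define $\pi:R\to(0,\infty)$ by $\pi(u,\omega):=u$. For $a>0$, the variables generating $\cG_a$ all vanish on $\{Y^{\dagger}(a)=1\}$, so each $B\in\cG_a$ either contains that event or is disjoint from it. Since $Y^{\dagger}$ is nonincreasing, the rectangle $[a,b)\times B$ meets $R$ in either $\pi^{-1}[a,b)$ or the empty set. The rectangles $\{0\}\times B$ do not meet $R$.

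Hence the restriction to $R$ of a half-predictable $H$ is $\sigma(\pi)$-measurable. A real $\sigma(\pi)$-measurable function has the form $h\circ\pi$ with $h$ Borel, by the Doob--Dynkin lemma \citep[Lemma 1.13]{kallenberg}. If $|H|\le c$, we may truncate $h$ at $\pm c$.

For predictable $H$, define $R$ with $Y^{\sharp}$ instead. Each $B\in\F_a$ contains $\{X>a\}$ or is disjoint from it, and $Y^{\sharp}(u)=1$ with $u>a$ forces $X>a$. So $(a,b]\times B$ meets $R$ in $\pi^{-1}(a,b]$ or the empty set, and we conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take bounded $h_1,h_2,h_3$ from Lemma~\ref{lem:det}, and set
\[
f(u,j):=h_1(u)I(j=1),\qquad g(u,j):=h_2(u)I(j=1),\qquad r(u,j):=h_3(u)I(j=0).
\]
On each path, $\dd M_C^{\dagger}$ is carried by $\{u:Y^{\dagger}(u)=1\}$ and $\dd M_T^{\sharp}$ is carried by $\{u:Y^{\sharp}(u)=1\}$. We may therefore replace each $H_i$ by $h_i$ in the transforms, and \eqref{eq:risk} gives
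\[
H_1\cdot M_C^{\dagger}=M_f,\qquad H_2\cdot M_C^{\dagger}=M_g,\qquad H_3\cdot M_T^{\sharp}=M_r.
\]
Part (a) is now Proposition~\ref{prop:mart}. By the two propositions together, the left side of \eqref{eq:prod} is a martingale for any pair of bounded functions. The pair $(f,r)$ gives (c), since $fr=0$. The pair $(f,g)$ gives (b), since
\[
A\{(1-\lambda)f_t\,g_t\}(Z)=\int_{(0,t]}H_1(u)H_2(u)\{1-\delta\Lambda_C^{\dagger}(u)\}\,Y^{\dagger}(u)\,\dd\Lambda_C^{\dagger}(u)
\]
and $1-\delta\Lambda_C^{\dagger}(u)=G^{\dagger}(u)/G^{\dagger}(u-)$.

This ratio is well defined wherever it is used. If $Y^{\dagger}(u)=1$, then $S(u,1)\ge S(Z)>0$. Thus $\Lambda_C^{\dagger}(u)\le1/S(u,1)<\infty$ and $1-\delta\Lambda_C^{\dagger}(v)\ge S(u,1)>0$ for all $v<u$, so that $G^{\dagger}(u-)>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unbdd}]
Define $f,g,r$ as in the previous proof. The hypotheses say that $f\in L^1(\mu)$ for (a) and that $f,g,r\in L^2(\mu)$ for (b) and (c). Part (a) again follows from Proposition~\ref{prop:mart}.

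The calculation in the proof of Proposition~\ref{prop:prod} is valid for functions in $L^2(\mu)$, and $k$ is then integrable provided that $A$ maps $L^2(\mu)$ into itself. To see that it does, let $\phi\ge0$ be bounded. By \eqref{eq:parts} and \eqref{eq:mean},
\[
\|A\phi\|_2^2\le2\int A(\phi\,A\phi)\,\dd\mu=2\int\phi\,A\phi\,\dd\mu<\infty,
\]
and the Cauchy--Schwarz inequality yields the Hardy-type bound $\|A\phi\|_2\le2\|\phi\|_2$. Monotone convergence and $|A\phi|\le A|\phi|$ extend the bound to all $\phi\in L^2(\mu)$. The proof of Theorem~\ref{thm:main} now applies unchanged.
\end{proof}

\end{document}
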